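\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\Ltr}{\cL_{\mathrm{train}}}
\newcommand{\Lte}{\cL_{\mathrm{test}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Area}{Area}

\title{A cubic error floor for converged multitask deep linear classifiers: a low noise analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
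An auxiliary task can protect a classifier from noise in its own labels. We determine how far this protection goes for converged students in the model of Lee and Ndirango: deep linear softmax networks, Gaussian inputs, and argmax teachers with noisy weights. We assume unlimited data, a fixed number $K$ of classes, teachers with affinely independent rows, and a small noise level $\sigma$ in input dimension $d\gg\sigma^{-4}$. We show that gradient flow, from an orthogonal initialization with a fixed overlap with the true features, drives a shared trunk of width $K-1$ to an approximate \emph{geometric median} of nearby teachers. As a result, a clean auxiliary task on the same features recovers those features exactly once its loss weight passes an explicit threshold. The classification error of the main task then falls from order $\sigma$ to $(c_3+o(1))\sigma^3$. We prove a matching lower bound, with the same constant, for every student whose main head is stationary, whatever its linear trunk and auxiliary tasks. The constant $c_3$ is proportional to the skewness of the Gumbel law and is positive for almost every teacher with $K\ge3$. The test cross-entropy improves far less: the clean auxiliary task halves it, and the best factor for any stationary head is $\sqrt2-1$.
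\end{abstract}

\section{Introduction}

Auxiliary tasks are believed to help by steering a shared representation towards the right features \cite{Caruana}. Lampinen and Ganguli \cite{LG} made this quantitative for deep linear regression networks whose teachers have noisy weights. Lee and Ndirango \cite{LN} moved that model to softmax classifiers. They bounded the multitask benefit in terms of the student's weights, argued that the lessons of regression carry over, and predicted little benefit when data is abundant. They left open how the benefit can be maximized. Their bounds do not say how large it can be, because they involve the outcome of training.

We study this question with unlimited data and weak noise. In regression, a narrow trunk settles on a weighted mean of the teachers. A clean auxiliary task of fixed weight therefore removes a fixed fraction of the noise, and in high dimension a perfect trunk removes all of it. For classifiers both statements change. The trunk settles on a \emph{median}, so a finite weight already gives a perfect trunk. But even a perfect trunk leaves an error, generically of third order in the noise level, and no other linear trunk does better once the head is trained. The upper and lower bounds agree in their leading constant.

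Earlier theories of transfer through a shared linear trunk mostly concern the squared loss \cite{LG,WZR,LJLFZ}. This includes the recent student-teacher analysis of Milanesio, Ingrosso and Osella \cite{MIO}, where the gain comes from reducing the fluctuations of SGD. Cai, Chakraborty and Kpotufe \cite{CCK} give sharp sampling rates for estimating a shared subspace, whereas our floor is a bias that survives infinite data. The closest technical precedents are the single task, low temperature calculations of Liu et al.\ \cite{LLPG} and K\"uhn, Thelge and Rosenow \cite{KTR}. The latter obtain the leading terms of the loss and the error for orthonormal teachers under a permutation symmetric ansatz. We extend these terms to all teachers with affinely independent rows. The floor comes from the next term, which lives where \emph{three} classes meet, and it vanishes for orthonormal teachers.

Two classical facts help to place the results. First, with Gaussian inputs a binary model with the wrong link function still finds the right direction \cite{Ruud,LiDuan}. Our floor measures how this fails for three or more classes. Second, sums of unsquared distances can recover a subspace exactly \cite{LM}, and unsquared penalties have been added to multitask objectives for a similar purpose \cite{DW}. We find that cross-entropy produces such a sum with no penalty at all. The head's temperature plays the part of the noise scale in scaled regression \cite{SZ}.

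Section~\ref{sec:setup} fixes the model and our assumptions. Section~\ref{sec:dynamics} describes where gradient flow takes the trunk. Section~\ref{sec:benefit} gives the attainable benefit and the matching lower bounds, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

\section{Theoretical Setting}\label{sec:setup}

Inputs $x\in\R^d$ are standard Gaussian. There are $K\ge2$ classes, and $r=K-1$. A common shift of all logits changes nothing, so we center every matrix with $K$ rows by applying $\Pi=I-\mathbf 1\mathbf 1^T/K$. We write $|\cdot|$ for the Frobenius norm. A matrix with $d$ columns is split as $(U,V)$, where $U$ holds the first $r$ columns.

\subsection{Teacher Network}

A teacher $\Sigma$ assigns the label $y_\Sigma(x)=\arg\max_a(\Sigma x)_a$. Let $\cS$ be the set of centered $K\times r$ matrices of rank $r$. Their rows are the vertices of a nondegenerate simplex. We assume that the clean teacher of the main task has affinely independent rows. After rotating the inputs, it reads $\Wb=(A,0)$ with $A\in\cS$.

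Training labels come from the noisy teacher $\Sh=\Wb+\Pi\xi=(\hat A,\sigma\Xi)$. We keep $A$ fixed, let $\sigma\to0$, allow $d$ to depend on $\sigma$, and assume
\begin{equation}\tag{N}\label{N}
\hat A=A+o(\sigma^3),\qquad \Xi\Xi^T=\Pi+o(\sigma).
\end{equation}
In \cite{LN} the entries of $\xi$ are independent centered Gaussians of variance $\sigma^2/d$. Then $\hat A-A$ has size $\sigma d^{-1/2}$ and $\Xi\Xi^T-\Pi$ has size $d^{-1/2}$. Thus \eqref{N} holds in probability when $d\sigma^4\to\infty$.

\subsection{Student Network}

A student with composite weight $W$ has population loss
\[
\cL_\Sigma(W)=-\E\log\mathrm{softmax}(Wx)_{y_\Sigma(x)}
\]
against the teacher $\Sigma$. For the main task, $\Ltr=\cL_{\Sh}$ and $\Lte=\cL_{\Wb}$. The classification error $\err(W)$ is the probability that the clean label is not the unique maximizer of $Wx$.

A multitask student has a linear trunk $T=T_L\cdots T_1$ with $L\ge1$, and one head $H_i$ per task, so that $W_i=H_iT$. Given training teachers $\Sigma_1,\dots,\Sigma_n$ and weights $\alpha_i>0$, all layers follow the gradient flow of
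\[
\cL=\sum_{i}\alpha_i\,\cL_{\Sigma_i}(H_iT).
\]
Our lower bounds allow any width and initialization. Our convergence results use hidden layers of width $r$ and the initialization
\begin{equation}\tag{I}\label{I}
H_i=0,\qquad T_lT_l^T=\mu^2I,\qquad T_1=(P,Z)\ \text{ with }\ PP^T\succeq\rho^2\mu^2I,
\end{equation}
where $\mu,\rho>0$ are arbitrary but fixed. Following \cite{LG,LN}, call a trunk \emph{training aligned} (TA) if it has the row space of $\Sh$. For small $\sigma$, an orthogonal TA trunk satisfies \eqref{I} with $\rho=1/2$.

When $P$ is invertible, the trunk has the row space of $(I,Y)$ with $Y=P^{-1}Z$. We call $Y$ its \emph{tilt}. Teachers have tilts too. That of $\Wb$ is $0$, and that of $\Sh$ is the matrix $\hat Y$ with $\Sh=\hat A(I,\hat Y)$.

\subsection{Boundaries and Junctions}

Let $A_a$ be the rows of $A$. Conditionally on the clean logits of $a$ and $b$ being tied, let $\omega_{ab}$ be the probability that they are the largest. Define $\omega_{abc}$ in the same way for three classes. The densities of decision boundaries and of triple junctions are
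\begin{equation}\label{pj}
g_{ab}=\frac{\omega_{ab}}{\sqrt{2\pi}\,|A_a-A_b|},\qquad
p(A)=\sum_{a<b}g_{ab},\qquad
j(A)=\sum_{a<b<c}\frac{\omega_{abc}}{4\pi\Area(A_a,A_b,A_c)}.
\end{equation}
The Laplacian $G(A)=\sum_{a<b}g_{ab}(e_a-e_b)(e_a-e_b)^T$ is the zero temperature counterpart of the matrix $\mathbf G$ in \cite{LN}. We also need the standard deviation and the skewness of the Gumbel law,
\[
\kappa=\frac{\pi}{\sqrt6},\qquad \varsigma=\frac{12\sqrt6\,\zeta(3)}{\pi^3}\approx1.14 .
\]
Each $A\in\cS$ defines a norm on tilts:
\begin{equation}\label{MA}
|\Delta|_A^2=\Tr(\Delta^TM_A\Delta),\qquad M_A=2\kappa^2\,p(A)\,A^TG(A)A\succ0 .
\end{equation}

\section{Training Dynamics: Mean v/s Median}\label{sec:dynamics}

A student at temperature $\tau$, whose direction is at distance $u$ from its teacher, has loss proportional to $\tau+u^2/\tau$ at leading order (Lemma~\ref{lem:local}). Each head chooses its own temperature, and the best choice leaves a loss proportional to $u$. The tasks therefore pull on the trunk with forces that do not weaken as it approaches them. The next theorem confirms this picture along the gradient flow, even though some weights may diverge.

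\begin{theorem}\label{thm:median}
Fix $A^{(1)},\dots,A^{(n)}\in\cS$, weights $\alpha_i>0$, the depth $L$, and $\mu,\rho,\delta>0$. There is $\sigma_0>0$, independent of $d$, with the following property. Let the training teachers satisfy $|\Sigma_i-(A^{(i)},0)|\le\sigma_0$, let $Y_i$ be their tilts, and put
\[
\Psi(Y)=\sum_i\alpha_i\,|Y-Y_i|_{A^{(i)}} .
\]
Then along the gradient flow from \eqref{I} the tilt $Y(t)$ is defined for all large $t$, and the following hold.
\begin{enumerate}
\item[(a)] If the $Y_i$ are distinct, then $\limsup_{t\to\infty}\Psi(Y(t))\le(1+\delta)\min\Psi$.
\item[(b)] Suppose that one of the tilts, $Y_*$, satisfies $\Psi(Y)\ge\Psi(Y_*)+\delta|Y-Y_*|$ for all $Y$, and that the tasks with $Y_i\ne Y_*$ have distinct tilts. Then $Y(t)\to Y_*$ exactly. For each task with $Y_i\neq Y_*$, the weight $W_i(t)$ converges to the unique minimizer of $\cL_{\Sigma_i}$ among the matrices $C(I,Y_*)$.
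\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dynamics}. As an example, pair the noisy main task with a clean copy of weight $\alpha$. With the squared loss on logits, eliminating the heads leaves $|A(Y-\hat Y)|^2+\alpha|AY|^2$ at leading order. Its minimizer $\hat Y/(1+\alpha)$ moves smoothly with $\alpha$ and never reaches $0$. With cross-entropy, $\Psi=|Y-\hat Y|_A+\alpha|Y|_A$. For weak noise the trunk locks onto the noisy features if $\alpha<1$ and onto the clean features if $\alpha>1$. The equal weighting used in \cite{LN} is exactly the transition point. Two clean copies, each of weight one, are enough to lock onto the clean features.

\section{Multitask Generalization: Gains v/s Floors}\label{sec:benefit}

Table~\ref{tab} collects the results of this section, which are proved in Appendix~\ref{app:benefit}. Throughout we assume \eqref{N} and write
\[
\eta=\frac{2p(A)}{\sqrt\pi}\,\sigma,\qquad \ell=2\kappa\,p(A)\,\sigma .
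\]

\begin{table}[h]
\centering
\caption{Leading order performance on the main task with unlimited data}\label{tab}
\smallskip
\begin{tabular}{lccl}
\toprule
student & error & test loss & statement\\
\midrule
best head on a TA trunk & $\eta$ & $\ell$ & Proposition~\ref{prop:baseline}\\
limit of the flow, clean auxiliary task, $\alpha>\alpha_c$ & $c_3\sigma^3$ & $\ell/2$ & Theorem~\ref{thm:upper}\\
least possible for a stationary head & $c_3\sigma^3$ & $(\sqrt2-1)\ell$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Single Task Baseline}

\begin{proposition}\label{prop:baseline}
The noisy teacher flips a fraction $(1+o(1))\eta$ of the labels. Among students whose rows lie in the row space of $\Sh$, the least error is $(1+o(1))\eta$ and the least test loss is $(1+o(1))\ell$. A single task student started with a TA trunk stays in this set, so it does no better at any stopping time.
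\end{proposition}

\subsection{Multitask Benefit}

Let the auxiliary teacher be $(B,0)$ with $B\in\cS$. It is clean and uses the same features as the main task, but it may divide them into quite different classes. Define
\begin{equation}\label{alphac}
\alpha_c^2=\frac{\Tr\big[M_AM_B^{-1}M_A(A^TA)^{-1}\big]}{\Tr\big[M_A(A^TA)^{-1}\big]},
\end{equation}
so that $\alpha_c=1$ when $B=A$.

To state the residual error, let $\cH$ be the Hessian at $A$ of $U\mapsto\E\max_a(Ux)_a$ on centered $K\times r$ matrices. Let $\cN(D)=\lim_{\epsilon\downarrow0}\err(\Wb+\epsilon D)/\epsilon$. Lemma~\ref{lem:layer} gives both as integrals over the decision boundaries. It also shows that on the orthogonal complement of the teacher, $\cH$ is invertible and $\cN$ is a norm. The ratio $j/p^2$ is scale invariant, so its gradient is orthogonal to $A$. Put
\begin{equation}\label{c3}
D_*=-\frac{\varsigma}{2}\,p^2\,\cH^{-1}\nabla\Big(\frac{j}{p^2}\Big)(A),\qquad c_3(A)=\cN\big((D_*,0)\big).
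\end{equation}

\begin{theorem}\label{thm:upper}
Assume \eqref{N}, and fix $B\in\cS$, $\alpha>0$ and the depth. Run gradient flow on $\Ltr(W_A)+\alpha\cL_{(B,0)}(W_B)$ with a trunk of width $r$, starting from \eqref{I}.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_c$, then for all small $\sigma$ the tilt converges to $0$ and $W_A(t)$ converges to a matrix $W^\circ$ with
\[
\err(W^\circ)=\big(c_3(A)+o(1)\big)\sigma^3,\qquad \Lte(W^\circ)=\big(\tfrac12+o(1)\big)\ell .
\]
\item[(b)] If $\alpha<\alpha_c$, there is $c_0>0$ such that $\liminf_{t\to\infty}\err(W_A(t))\ge c_0\sigma$ for all small $\sigma$.
\end{enumerate}
\end{theorem}

The benefit $MT_{A\leftarrow B}$ of \cite{LN} is the difference between the optimally stopped single task and multitask test losses. For a TA trunk and $\alpha>\alpha_c$ we obtain $MT_{A\leftarrow B}\ge(\frac12-o(1))\ell$. So with abundant data the benefit is small only because the baseline loss is small. Measured by classification error, it is a gain of two powers of the noise level.

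Wider students can reach the same performance by early stopping. Additional hidden units with zero weights remain at zero. By continuity of the flow on bounded time intervals, $W_A(t)$ passes arbitrarily close to $W^\circ$ if those units start with small enough weights.

\subsection{Lower Bounds for Every Linear Trunk}

Say that $W$ has a \emph{stationary head} if
\begin{equation}\label{stat}
\nabla\Ltr(W)\,W^T=0 .
\end{equation}
This holds whenever $W=HT$ and $H$ is optimal for the trunk $T$, however $T$ was obtained. It also holds for the limit of $W_A(t)$ under any multitask gradient flow for which that limit exists (Appendix~\ref{app:ps}). The width, the depth, the initialization, the loss weights and the auxiliary teachers are unrestricted, and may depend on both $\Wb$ and $\Sh$.

\begin{theorem}\label{thm:lower}
Assume \eqref{N}. Uniformly over all $W$ with a stationary head,
\[
\err(W)\ge\big(c_3(A)-o(1)\big)\sigma^3,\qquad
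\Lte(W)\ge\big(\sqrt2-1-o(1)\big)\ell .
\]
Both constants are optimal. The first is attained by $W^\circ$, and the second by the optimal head on a trunk of tilt $(1-1/\sqrt2)\hat Y$.
\end{theorem}

The cubic law has a simple origin. Seen through a perfect trunk, the teacher's weight noise acts as Gaussian noise on the logits. A softmax models it as Gumbel noise \cite{McFadden}. The head matches the two variances by adjusting its temperature, which cancels the second order bias on all boundaries at once. It cannot match the third moments. Skewness cancels in the difference of two logits, so it acts only at triple junctions, and there it pushes the boundaries out of place. Tilting the trunk does not repair this: a tilt of size $\epsilon$ causes an error of order $\epsilon$, but changes the head's equation only at order $\sigma\epsilon+\epsilon^2$.

\subsection{Teachers That Escape the Floor}

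\begin{proposition}\label{prop:generic}
For every $K\ge3$, $c_3(A)>0$ for Lebesgue almost every $A\in\cS$. The constant vanishes if $K=2$ or if the rows of $A$ form a regular simplex. For $K=3$ it vanishes exactly when the rows form an equilateral triangle or a triangle with angles $72^\circ,72^\circ,36^\circ$.
\end{proposition}

For a triangle with angles $\vartheta_i$ and opposite sides $s_i$, with indices modulo $3$, the constant is
\begin{equation}\label{triangle}
c_3=\frac{\varsigma}{2(2\pi)^{3/2}\Area}\sum_{i=1}^3\frac{|\lambda_{i+1}-\lambda_{i+2}|}{s_i},
\qquad
\lambda_i=\cot\vartheta_i\Big(\frac{2\csc\vartheta_i}{\sum_k\csc\vartheta_k}-1\Big).
\end{equation}
The multitask experiments of \cite{LN} use teachers of rank $K$ with equal singular values. These are regular simplices, and so belong to the exceptional set.

\section{Discussion and future directions}\label{sec:discussion}

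At weak noise and with unlimited data, the smallest classification error of a converged linear student is now known through order $\sigma^3$. One clean auxiliary task on the right features, with a large enough finite weight, attains it. Further tasks, layers or reweighting cannot improve the leading constant. What remains is due to the output layer. This suggests replacing the Gumbel perturbation behind the softmax by a symmetric one, as the perturbed maximizers of \cite{Berthet} allow. The cubic term of the expansion \eqref{expansion} then disappears.

Several restrictions remain. Theorem~\ref{thm:lower} does not cover students stopped before the head is stationary, so it bounds the benefit at convergence and not the optimally stopped benefit. Some such hypothesis is needed, since a student could be initialized at the clean teacher. The noise threshold in Theorem~\ref{thm:median} depends on the initial overlap $\rho$, so random trunks in growing dimension are not covered. We also leave open the critical weight $\alpha=\alpha_c$, teachers of rank below $K-1$, finite training sets and nonlinear trunks.

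\clearpage
\appendix

\section*{Notation}
\begin{itemize}
\item Gradients with respect to matrices with $K$ rows are taken within the centered matrices, for the Frobenius inner product.
\item A $K\times d$ matrix $X$ is \emph{normalized} if $X-\Wb\perp\Wb$. Rescaling a teacher does not change its labels, so we normalize every teacher near $\Wb$. This preserves \eqref{N}.
\item A student with $\langle W,\Wb\rangle>0$ is written $W=\kappa X/\tau$ with $X$ normalized. We call $\tau>0$ its \emph{temperature}.
\item Without an argument, $p$, $j$ and $G$ are evaluated at $A$. They depend only on $AA^T$, and so are also defined for $K\times d$ matrices of rank $r$.
\item All estimates are uniform in $d$. Each involves a bounded number of row vectors, so rotating the last $d-r$ coordinates reduces it to a bounded dimension.
\end{itemize}

\section{Low Temperature Expansion}\label{app:expansion}

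Let $F(W)=\E\log\sum_ae^{(Wx)_a}$ and $m(W)=\E\max_a(Wx)_a$. For a teacher with distinct rows, $\langle\nabla m(\Sigma),W\rangle=\E(Wx)_{y_\Sigma(x)}$. Hence
\begin{equation}\label{split}
\cL_\Sigma(W)=F(W)-m(W)+\cE_\Sigma(W),\qquad
\cE_\Sigma(W):=m(W)-\langle\nabla m(\Sigma),W\rangle ,
\end{equation}
with $F-m>0$ and $\cE_\Sigma\ge0$. The Hessian of $F$, and thus of $\cL_\Sigma$, is positive definite on centered matrices. As in \cite{LN}, Gaussian integration by parts gives $\nabla F(W)=\mathbf G(W)W$. Here $\mathbf G(W)$ is the mean Jacobian of the softmax, and $0\preceq\mathbf G\preceq I$.

\subsection{The Free Energy}

Let $\gamma\in\R^K$ have independent Gumbel entries, standardized to mean $0$ and variance $1$. Then $\log\sum_ae^{z_a}=\E\max_a(z_a+\kappa\gamma_a)$, and so
\[
F(\kappa X/\tau)=\frac{\kappa}{\tau}f(X,\tau),\qquad f(X,\tau):=\E\max_a(Xx+\tau\gamma)_a .
\]

\begin{lemma}\label{lem:free}
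For $X$ of rank $r$, $f$ is a smooth function of $(XX^T,\tau)$, and $\nabla m(X)=G(X)X$. Locally uniformly,
\begin{align}
f(X,\tau)&=m(X)+\tau^2p(X)+\tfrac{\varsigma}{2}\tau^3j(X)+O(\tau^4),\label{expansion}\\
m\big((U,V)\big)&=m(U)+\tfrac12\Tr\big(V^TG(U)V\big)+O(|V|^4)\qquad(U\in\cS).\label{heat}
\end{align}
The expansions may be differentiated in $X$ and $U$ with the same remainders, and in $\tau$ with remainder $O(\tau^3)$.
\end{lemma}

\begin{proof}
Let $z$ be a centered Gaussian vector in $\mathbf 1^\perp$ with nondegenerate covariance $Q$, and let $h(Q,\beta)=\E\max_a(z+\beta)_a$. Moving derivatives onto the Gaussian density shows that $h$ is smooth, with every derivative $O(1+|\beta|)$ locally uniformly in $Q$. Since $\gamma$ has all moments, $f(X,\tau)=\E\,h(XX^T,\tau\gamma)$ is smooth for $\tau\in\R$.

Write $\partial_a=\partial/\partial\beta_a$. Then $\partial_ah=\Pr(z_b-z_a\le\beta_a-\beta_b\text{ for all }b)$. At $\beta=0$ and for distinct indices, one more derivative gives $\partial_a\partial_bh=-g_{ab}$. A further derivative gives $\partial_a\partial_b\partial_ch$ as $\omega_{abc}$ times the density of $(z_b-z_a,z_c-z_a)$ at the origin. This is the summand of $j$ in \eqref{pj}. As $\sum_a\partial_ah=1$, every derivative of this sum vanishes. Therefore $\nabla_\beta^2h=G$, and Newton's identity for the third power sum gives
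\[
\sum_a\partial_a^2h=2p,\qquad \sum_a\partial_a^3h=3\sum_{a<b<c}\partial_a\partial_b\partial_ch=3j .
\]
Expand $\E\,h(XX^T,\tau\gamma)$ in $\tau$. Up to order three the only nonzero moments are $\E\gamma_a^2=1$ and $\E\gamma_a^3=\varsigma$, which gives \eqref{expansion}. The heat equation $\nabla_Qh=\frac12\nabla^2_\beta h$ gives $\nabla m(X)=G(X)X$. Applied to $h(UU^T+VV^T,0)$, it gives \eqref{heat}.
\end{proof}

In particular, the Hessian of $m$ at $\Wb$ maps $(D,V)$ to $(\cH D,GV)$.

\subsection{Boundary Layers}

Let $\nu_{ab}$ be the Gaussian surface measure on the boundary between the clean classes $a$ and $b$, divided by $|A_a-A_b|$. Its total mass is $g_{ab}$.

\begin{lemma}\label{lem:layer}
For centered $K\times d$ matrices $D\to0$, we have $\err(\Wb+D)=\cN(D)+o(|D|)$ and $\cE_{\Wb}(\Wb+D)=q(D)+o(|D|^2)$, where
\[
\cN(D)=\sum_{a<b}\int|(D_a-D_b)x|\,d\nu_{ab},\qquad
q(D)=\frac12\sum_{a<b}\int\big((D_a-D_b)x\big)^2d\nu_{ab}.
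\]
In particular $\langle D,\nabla^2m(\Wb)D\rangle=2q(D)$. Moreover:
\begin{enumerate}
\item[(i)] $\cN$ and $q$ vanish exactly on the multiples of $\Wb$, and $\cE_{\Wb}$ exactly on the nonnegative multiples.
\item[(ii)] If $\err(W)\to0$, then $W/|W|\to\Wb/|\Wb|$.
\item[(iii)] $\cN((U,V))\ge\max\{\cN((U,0)),\cN((0,V))\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reduce to $d=2r$ and let $z=\Wb x$. Only a class whose clean logit is within $2|D||x|$ of the maximum can win under $\Wb+D$. By affine independence, three classes do so with probability $O(|D|^2)$, and this event contributes $O(|D|^3)$ to $\cE_{\Wb}$. Elsewhere only the two leading classes $a,b$ compete. The label changes when $s=z_a-z_b$ lies between $0$ and $-(D_a-D_b)x$. In that case the winning logit exceeds that of the clean label by $|s+(D_a-D_b)x|$. Integrate over $s$ first. At leading order this gives the length of the interval for the error, and half its square for $\cE_{\Wb}$. The remaining integral at $s=0$ is against $\nu_{ab}$. Since $m$ is homogeneous of degree one, $\cE_{\Wb}$ is $m$ minus its tangent plane at $\Wb$, which identifies the Hessian.

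(i) Since $z$ has full support in $\mathbf 1^\perp$, every pair of classes shares a relatively open piece of a hyperplane. If $\cN(D)=0$ or $q(D)=0$, then $D_a-D_b=\lambda_{ab}(\Wb_a-\Wb_b)$ for all $a,b$. Summing around a triangle and using affine independence shows that all $\lambda_{ab}$ are equal. Thus $D$ is a multiple of $\Wb$. If $\cE_{\Wb}(W)=0$, the clean label maximizes $Wx$ almost everywhere. By continuity $(W_a-W_b)x=0$ on each boundary, so $W=\lambda\Wb$, and necessarily $\lambda\ge0$. The converses are immediate.

(ii) By Cauchy--Schwarz, $\cE_{\Wb}(W/|W|)\le2\sqrt{\err(W)}$. Apply (i) and compactness.

(iii) $\cN$ is a seminorm and is invariant under $V\mapsto-V$.
\end{proof}

On $\Wb^\perp$, define the norm $\|D\|_*=\sqrt{q(D)/p}$. By \eqref{heat}, \eqref{MA} and $\Tr G=2p$,
\begin{equation}\label{norms}
|\Delta|_A=2\kappa p\,\|(0,A\Delta)\|_* .
\end{equation}
Under \eqref{N}, the same facts give $\|\Sh-\Wb\|_*=(1+o(1))\sigma$ and $|\hat Y|_A=(1+o(1))\ell$.

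\begin{lemma}\label{lem:local}
Let $\Sigma,X\to\Wb$ be normalized and $\tau\to0$. Put $W=\kappa X/\tau$, $u=\|X-\Sigma\|_*$ and $R=\nabla\cL_\Sigma(W)$. Then
\begin{align}
\cL_\Sigma(W)&=(1+o(1))\,\kappa p\,(\tau+u^2/\tau),\label{loss}\\
\langle R,W\rangle&=\frac{\kappa p}{\tau}\big[u^2-\tau^2+o(u^2+\tau^2)\big],\label{radial}\\
R&=\nabla^2m(\Wb)(X-\Sigma)+o(u+\tau).\label{linear}
\end{align}
Conversely, if $\Sigma\to\Wb$ and $\cL_\Sigma(W)\to0$, then $W=\kappa X/\tau$ with $X\to\Wb$ and $\tau\to0$.
\end{lemma}

\begin{proof}
By \eqref{split}, $\cL_\Sigma(W)=\frac\kappa\tau[f(X,\tau)-m(X)+\cE_\Sigma(X)]$. Differentiating in $X$, and applying $-\tau\partial_\tau$, gives two identities valid at every temperature:
\begin{equation}\label{exact}
R=\nabla_Xf(X,\tau)-\nabla m(\Sigma),\qquad
\langle R,W\rangle=\frac\kappa\tau\big[\cE_\Sigma(X)-\psi(X,\tau)\big],
\end{equation}
where $\psi=m-f+\tau\partial_\tau f=p(X)\tau^2+O(\tau^3)$. The Hessian of $m$ is continuous, $X-\Sigma\perp\Wb$, and $q$ is positive definite on $\Wb^\perp$. Taylor's theorem therefore gives $\cE_\Sigma(X)=(1+o(1))pu^2$. Together with \eqref{expansion}, this proves \eqref{loss}--\eqref{linear}.

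For the converse, $W$ disagrees with $\Sigma$ with probability at most $\cL_\Sigma(W)/\log2$, and $\err(\Sigma)\to0$. Lemma~\ref{lem:layer}(ii) gives $X\to\Wb$. Finally $\tau\to0$, because $F-m$ is bounded away from zero on bounded sets.
\end{proof}

\section{Dynamics of the Trunk}\label{app:dynamics}

\subsection{The Force Exerted by One Head}

Consider a teacher $\Sigma=S(I,Y_0)$ and a student $W=\frac\kappa\tau U(I,Y)$. Write $R=\nabla\cL_\Sigma(W)=(R_\parallel,R_\perp)$ and
\[
\Delta=Y-Y_0,\qquad \chi=\frac{|\Delta|_A}{2\kappa p\tau},\qquad
\cT=\frac\kappa\tau U^TR_\perp,\qquad \Phi(Y)=\inf_C\cL_\Sigma\big(C(I,Y)\big).
\]
Thus $\cT$ is the gradient of the loss in $Y$ at fixed $U$ and $\tau$.

\begin{lemma}\label{lem:head}
Let $\Sigma\to\Wb$ and $Y\to0$.
\begin{enumerate}
\item[(i)] If $\cL_\Sigma(W)=o(1)$ and $RW^T=o(1)$, then $U-S=o(\tau+|\Delta|)$ and
\[
\cT=\frac{M_A\Delta}{2\kappa p\tau}+o(1+\chi),\qquad
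\cL_\Sigma(W)=(1+o(1))\,\kappa p\tau(1+\chi^2).
\]
The leading term of $\cT$ has size $\chi$ in the norm dual to $|\cdot|_A$.
\item[(ii)] For $Y\ne Y_0$, the function $C\mapsto\cL_\Sigma(C(I,Y))$ is coercive, locally uniformly in $Y$. The minimizing student $W^\star(Y)$ is unique and has $\chi=1+o(1)$. The function $\Phi$ is smooth away from $Y_0$, and $\nabla\Phi(Y)$ is the value of $\cT$ at $W^\star(Y)$.
\item[(iii)] $\Phi(Y_0)=0$, and $\Phi(Y)-|Y-Y_0|_A$ is $o(1)$-Lipschitz on any ball of radius $o(1)$ about the origin.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:local} applies with
\[
X-\Sigma=\big(U-S,\ (U-S)Y+S\Delta\big)=(U-S,\ A\Delta)+o(|U-S|+|\Delta|).
\]
Let $e=|U-S|+|\Delta|+\tau$. By \eqref{linear}, $R=(\cH(U-S),\,GA\Delta)+o(e)$. On the other hand, $RW^T=\frac\kappa\tau(R_\parallel+R_\perp Y^T)U^T$, and $U^T$ has a bounded right inverse. Hence $R_\parallel=-R_\perp Y^T+o(\tau)=o(e)$. Since $U-S\perp A$ and $\cH$ is invertible on $A^\perp$, we get $U-S=o(\tau+|\Delta|)$. The formula for $\cT$ follows from that for $R_\perp$. By \eqref{norms}, $u=\tau[\chi+o(1+\chi)]$, and \eqref{loss} gives the loss.

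(ii) Lemma~\ref{lem:layer}(i), applied to the teacher $\Sigma$, shows that $\cE_\Sigma$ is positive on nonzero matrices $C(I,Y)$ with $Y\ne Y_0$. It is continuous and positively homogeneous, so $\cL_\Sigma\ge\cE_\Sigma$ gives coercivity. Uniqueness, smoothness and the formula for $\nabla\Phi$ follow from the positive definite Hessian and the implicit function theorem. The choice $U=S$, $\tau=|\Delta|$ shows that $\Phi(Y)=O(|\Delta|)$. The minimizer has $RW^T=0$, so (i) applies to it. Then \eqref{radial} gives $u=(1+o(1))\tau$, that is, $\chi=1+o(1)$.

(iii) Scaling up the teacher shows that $\Phi(Y_0)=0$, so $\Phi$ is continuous at $Y_0$. Elsewhere, (i) and (ii) give $\nabla\Phi=M_A\Delta/|\Delta|_A+o(1)$, and the first term is the gradient of $|\Delta|_A$.
\end{proof}

\subsection{Nearly Stationary Times}\label{app:ps}

Let $\Theta$ collect all the layers, and write $\cL_i=\cL_{\Sigma_i}$ and $R_i=\nabla\cL_i(W_i)$. Along the flow, $\int|\nabla\cL|^2dt\le\cL(0)$. Hence $|\Theta(t)-\Theta(0)|^2\le t\cL(0)$, and the flow exists for all time. Integrability also gives times $t_k\to\infty$ with $t_k|\nabla\cL|^2\to0$. At these times $(1+|\Theta|)|\nabla\cL|\to0$. We have $\nabla_{H_i}\cL=\alpha_iR_iT^T$ and $T_1^T\nabla_{T_1}\cL=\sum_i\alpha_iW_i^TR_i$. So along $t_k$, for all tasks $i,i'$,
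\begin{equation}\label{ps}
R_iT^T\to0,\qquad R_iW_{i'}^T\to0,\qquad \sum_i\alpha_iW_i^TR_i\to0 .
\end{equation}
So far we have assumed nothing about the width, the initialization or the teachers. In particular, a limit of $W_A(t)$ always satisfies \eqref{stat}.

From now on assume \eqref{I}. The usual conservation laws of linear networks \cite{ACH}, which follow by differentiating in time, read
\[
T_LT_L^T=\mu^2I+\sum_iH_i^TH_i,\qquad T_lT_l^T=T_{l+1}^TT_{l+1}\quad(l<L).
\]
All $r$ singular values of every trunk layer therefore stay at least $\mu$. By the first limit in \eqref{ps}, the projection of $R_i$ onto the row space of $T$ tends to zero. Whenever the tilts $Y(t_k)$ are bounded, it follows that
\begin{equation}\label{ps2}
R_i\,(I,Y)^T\to0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:median}}

\paragraph{Step 1: the loss becomes small.}
Suppose first that $\Sigma_i=(A^{(i)},0)$ exactly. Put $\Lambda_i=H_iT_L\cdots T_2$ and $V_i=\Lambda_iZ$. The second block of $\nabla m(\Sigma_i)$ vanishes, so $R_{i\perp}=\mathbf G(W_i)V_i$ and
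\[
\dot Z=-\Big(\sum_i\alpha_i\Lambda_i^T\mathbf G(W_i)\Lambda_i\Big)Z .
\]
The matrix in parentheses is positive semidefinite. Hence the operator norm of $Z$ never exceeds its initial value, which is at most $\mu\sqrt{1-\rho^2}$. So $PP^T=T_1T_1^T-ZZ^T\succeq\rho^2\mu^2I$, and the tilt is bounded at all times.

The lower right block of the last limit in \eqref{ps} is $\sum_i\alpha_iV_i^T\mathbf G(W_i)V_i\to0$. Since $0\preceq\mathbf G\preceq I$, this gives $R_{i\perp}\to0$. Then \eqref{ps2} gives $R_i\to0$. For every fixed $W'$, convexity yields
\begin{equation}\label{convex}
\cL_i(W_i)\le\cL_i(W')+\langle R_i,W_i\rangle-\langle R_i,W'\rangle ,
\end{equation}
and the last two terms tend to zero. As $\inf\cL_i=0$ and $\cL(t)$ is nonincreasing, $\cL(t)\to0$.

Now let the teachers be within $\sigma_0$ of these. The rows of $T_1$ stay in the span of their initial values and the teachers' rows, so we may take $d=(n+2)r$. The initializations \eqref{I} then form a compact set. On bounded time intervals the flow depends continuously on the initialization and on the teachers. Along any sequence of instances with $\sigma_0\to0$ and convergent initializations, the loss at a fixed time thus converges to that of a noise-free flow. By monotonicity, $\cL(\infty):=\lim_t\cL(t)$ tends to zero with $\sigma_0$, uniformly over all instances.

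For the rest of the proof, $o(1)$ denotes a quantity that at all late times under consideration is bounded by a number tending to zero with $\sigma_0$. Arrows denote limits in time for a fixed instance. We apply the previous lemmas to task $i$ with $A^{(i)}$ in place of $A$, and mark the resulting quantities with the index $i$. By Lemma~\ref{lem:local}, at late times the first block of each $W_i$ has rank $r$. So $P$ is invertible and $W_i=\frac{\kappa}{\tau_i}U_i(I,Y)$ with $Y=o(1)$. By \eqref{ps}, Lemma~\ref{lem:head}(i) applies at the times $t_k$.

\paragraph{Step 2: the forces balance.}
Pass to a subsequence along which $Y(t_k)\to Y_\infty$. Use \eqref{convex} with $W'=C(I,Y(t_k))$ for an arbitrary fixed $C$. With \eqref{ps} and \eqref{ps2}, this gives $\limsup_k\cL_i(W_i)\le\Phi_i(Y_\infty)$. Also $\cL_i(W_i)\ge\Phi_i(Y(t_k))$, and $\Phi_i$ is continuous. Therefore
\begin{equation}\label{level}
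\cL(\infty)=\sum_i\alpha_i\Phi_i(Y_\infty).
\end{equation}
If $Y_i\ne Y_\infty$, coercivity bounds $W_i(t_k)$, and \eqref{ps2} identifies its limit as $W_i^\star(Y_\infty)$. Thus $\cT_i\to\nabla\Phi_i(Y_\infty)$, which is within $o(1)$ of the gradient of $|Y-Y_i|_{A^{(i)}}$ at $Y_\infty$. The upper right block of the last limit in \eqref{ps} is
\begin{equation}\label{balance}
\sum_i\alpha_i\cT_i\to0 .
\end{equation}
We claim that if at most one task has tilt $Y_\infty$, then $\Psi$ has a subgradient of size $o(1)$ at $Y_\infty$, so that
\begin{equation}\label{subgrad}
\Psi(Y_\infty)\le\Psi(Y)+o(1)\,|Y-Y_\infty|\qquad\text{for all }Y .
\end{equation}
If no task has this tilt, the claim is \eqref{balance}.

\paragraph{Step 3: a head cannot hold the trunk against a stronger force.}
Suppose that $Y_w=Y_\infty$ for exactly one task $w$. By \eqref{balance} and Lemma~\ref{lem:head}(i), $\chi_w=O(1)$. Pass to a subsequence along which $\chi_w$ converges. The subdifferential of a norm at zero is the dual unit ball, so the claim follows once we show that $\lim\chi_w\le1+o(1)$.

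We may assume that this limit is positive. Since $\Delta_w=Y(t_k)-Y_w\to0$, we then have $\tau_w\to0$, while $\Delta_w/\tau_w$ stays bounded. For $i\ne w$ write $W_i(t_k)=C_k(I,Y(t_k))$, where $C_k\to C$ and $C(I,Y_w)=W_i^\star(Y_w)$. By convexity,
\[
\cL_i(W_i)\le\cL_i\big(C(I,Y(t_k))\big)+\big\langle R_i(I,Y(t_k))^T,\ C_k-C\big\rangle .
\]
The limit $R_iW_w^T\to0$ in \eqref{ps} says that $R_i(I,Y(t_k))^T/\tau_w\to0$. Expanding the first term to first order in $\Delta_w$ now gives
\[
\cL_i(W_i)\le\Phi_i(Y_w)+\langle\nabla\Phi_i(Y_w),\Delta_w\rangle+\epsilon_k\tau_w,\qquad\epsilon_k\to0 .
\]
Sum over $i\ne w$ with weights $\alpha_i$, and use \eqref{level}, \eqref{balance} and $\Phi_w(Y_w)=0$. For another sequence $\epsilon_k'\to0$ we obtain
\[
0\le\frac{\cL(t_k)-\cL(\infty)}{\alpha_w\tau_w}
\le\frac{\cL_w(W_w)-\langle\cT_w,\Delta_w\rangle}{\tau_w}+\epsilon'_k
=\kappa p_w\big[(1+\chi_w^2)-2\chi_w^2+o(1)\big]+\epsilon'_k .
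\]
The first inequality holds because the loss is nonincreasing, and the equality is Lemma~\ref{lem:head}(i). Hence $\lim\chi_w\le1+o(1)$, which proves \eqref{subgrad}.

\paragraph{Step 4: the whole trajectory.}
Let $Y'$ be any limit point of $Y(t)$. Since $\sum_i\alpha_i\Phi_i(Y(t))\le\cL(t)$, equation \eqref{level} and Lemma~\ref{lem:head}(iii) give
\begin{equation}\label{whole}
\Psi(Y')\le\Psi(Y_\infty)+o(1)\,|Y'-Y_\infty| .
\end{equation}
The triangle inequality through $Y_1$ shows that $|Y-\tilde Y|=O(\Psi(Y)+\Psi(\tilde Y))$ for all $Y,\tilde Y$. With this, \eqref{subgrad} and \eqref{whole} give $\Psi(Y')\le(1+o(1))\min\Psi$, which is (a).

For (b), take $\sigma_0$ so small that the factors $o(1)$ in \eqref{subgrad} and \eqref{whole} are below $\delta$. If $Y_\infty\ne Y_*$, at most one task has tilt $Y_\infty$, and \eqref{subgrad} at $Y=Y_*$ contradicts the hypothesis. So $Y_\infty=Y_*$, and then \eqref{whole} forces $Y'=Y_*$. Thus $Y(t)\to Y_*$. Each $\cL_i(W_i(t))$ is at least $\Phi_i(Y(t))$, so by \eqref{level} it converges to $\Phi_i(Y_*)$. If $Y_i\ne Y_*$, coercivity and uniqueness give $W_i(t)\to W_i^\star(Y_*)$. \qed

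\section{Multitask Benefit}\label{app:benefit}

In this appendix \eqref{N} is in force, and $o(\cdot)$ refers to $\sigma\to0$.

\subsection{Proof of Proposition~\ref{prop:baseline}}

By \eqref{N}, $|\Xi_a-\Xi_b|^2=2+o(1)$. Hence
\[
\cN\big((0,\sigma\Xi)\big)=\sigma\sqrt{2/\pi}\,\sum_{a<b}g_{ab}|\Xi_a-\Xi_b|=(1+o(1))\eta ,
\]
and Lemma~\ref{lem:layer} gives $\err(\Sh)=(1+o(1))\eta$. Consider any student $C(I,\hat Y)$ whose error tends to zero. Its normalized direction is $U(I,\hat Y)$ with $U\to A$, so $U\hat Y=\sigma\Xi+o(\sigma)$. By Lemma~\ref{lem:layer}(iii), its error is at least $(1-o(1))\cN((0,U\hat Y))=(1-o(1))\eta$. Lemma~\ref{lem:head}(iii), applied to the clean teacher, shows that the least test loss is $(1+o(1))|\hat Y|_A=(1+o(1))\ell$. Finally, $\nabla\Ltr(W)=\mathbf G(W)W-G(\Sh)\Sh$. So under single task training, the rows of $T_1$ never leave the row space of $\Sh$ if they start in it. \qed

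\subsection{The Cubic Bias}

\begin{lemma}\label{lem:cubic}
Let $W=\frac\kappa\tau(A+D,V)$ have a stationary head, where $D\perp A$. Suppose that $\tau=(1+o(1))\sigma$, $D=o(\sigma)$ and $V=O(\sigma^3)$. Then $D=\sigma^3D_*+o(\sigma^3)$.
\end{lemma}

\begin{proof}
Let $R=\nabla\Ltr(W)$. By \eqref{linear}, $R_\perp=O(\sigma)$. Stationarity reads $R_\parallel(A+D)^T=-R_\perp V^T$, so $R_\parallel=O(\sigma^4)$.

By \eqref{exact}, $R_\parallel$ is the difference between the first blocks of $\nabla_Xf$ and $\nabla m(\Sh)$. The former depends on $V$ only through $VV^T=O(\sigma^6)$. By \eqref{expansion} it equals
\[
\nabla m(A)+\cH D+\tau^2\nabla p+\tfrac\varsigma2\tau^3\nabla j+O(|D|^2+\sigma^2|D|+\sigma^4).
\]
By \eqref{heat}, \eqref{N} and $\Tr G=2p$, the latter equals $\nabla m(A)+\sigma^2\nabla p+o(\sigma^3)$. Therefore
\begin{equation}\label{bias}
\cH D+(\tau^2-\sigma^2)\nabla p+\tfrac\varsigma2\sigma^3\nabla j=o(\sigma^3+|D|).
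\end{equation}
The functions $m$, $p$ and $j$ are homogeneous of degrees $1$, $-1$ and $-2$. So $\cH A=0$, $\langle A,\nabla p\rangle=-p$ and $\langle A,\nabla j\rangle=-2j$. Pairing \eqref{bias} with $A$ gives
\[
\tau^2-\sigma^2=-\varsigma\sigma^3j/p+o(\sigma^3+|D|).
\]
Substitute this into \eqref{bias}, and use $\nabla j-2(j/p)\nabla p=p^2\nabla(j/p^2)$. The result is $\cH D=\sigma^3\cH D_*+o(\sigma^3+|D|)$. Since $\cH$ is invertible on $A^\perp$, this gives first $D=O(\sigma^3)$ and then the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Here $\Psi(Y)=|Y-\hat Y|_A+\alpha|Y|_B$. The gradient of the first term at $0$ is $-M_A\hat Y/|\hat Y|_A$. Its size in the norm dual to $|\cdot|_B$ is $|M_B^{-1/2}M_A\hat Y|/|\hat Y|_A$. By \eqref{N}, $\hat Y\hat Y^T=\sigma^2[(A^TA)^{-1}+o(1)]$, so this size is $\alpha_c+o(1)$.

(a) By convexity, $\Psi(Y)\ge\Psi(0)+(\alpha-\alpha_c-o(1))|Y|_B$. Theorem~\ref{thm:median}(b) gives $Y(t)\to0$ and $W_A(t)\to W^\circ:=W^\star(0)$, the minimizer of $\Ltr$ at tilt $0$. By Lemma~\ref{lem:head}, $W^\circ=\frac\kappa\tau(A+D,0)$ with
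\[
\tau=(1+o(1))\frac{|\hat Y|_A}{2\kappa p}=(1+o(1))\sigma,\qquad D=o(\sigma).
\]
Lemmas~\ref{lem:cubic} and~\ref{lem:layer} give the error. Equation \eqref{loss}, applied to the clean teacher, gives $\Lte(W^\circ)=(1+o(1))\kappa p\sigma=(\frac12+o(1))\ell$.

(b) There is now a unit direction in which the derivative of $\Psi$ at $0$ is below a negative constant. Along this ray the second term of $\Psi$ is linear. The first has second derivative $O(1/\sigma)$ as long as $|Y|_A\le|\hat Y|_A/2$. A step of a small multiple of $\sigma$ therefore gives $\min\Psi\le\Psi(0)-c_1\sigma$ for some fixed $c_1>0$. Since $\Psi(0)=O(\sigma)$, Theorem~\ref{thm:median}(a) with a small $\delta$ gives $\Psi(Y(t))\le\Psi(0)-c_1\sigma/2$ at late times. As $\Psi$ is Lipschitz, $|Y(t)|$ is then at least a fixed multiple of $\sigma$. By Step 1 of the proof of Theorem~\ref{thm:median}, the direction of $W_A(t)$ is $U(I,Y)$ with $U-A$ and $Y$ both $o(1)$. Lemma~\ref{lem:layer} bounds its error below by $(1-o(1))\cN((0,UY))$, which is at least a fixed multiple of $|Y|$. \qed

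\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The error.}
It suffices to treat a sequence of stationary students with $\sigma\to0$ and $\err(W)=O(\sigma^3)$. By Lemma~\ref{lem:layer}(ii), $W=\kappa X/\tau$ with $X=(A+D,V)\to\Wb$ normalized. Since $\cN$ is a norm on $\Wb^\perp$, the same lemma gives $D,V=O(\sigma^3)$.

The temperature is not yet known to be small. Taking the trace of \eqref{stat} and using \eqref{exact}, we find $\psi(X,\tau)=\cE_{\Sh}(X)\to0$. The function $f$ is convex in $\tau$, so $\partial_\tau\psi=\tau\partial_\tau^2f\ge0$. Also $\psi=p(X)\tau^2+O(\tau^3)$ near zero. It follows that $\tau\to0$. Now \eqref{radial} gives $\tau=(1+o(1))\|X-\Sh\|_*=(1+o(1))\sigma$. Lemma~\ref{lem:cubic} applies, and by Lemma~\ref{lem:layer}(iii),
\[
\err(W)=\cN\big((D,V)\big)+o(\sigma^3)\ge\cN\big((D,0)\big)+o(\sigma^3)=c_3(A)\sigma^3+o(\sigma^3).
\]

\paragraph{The loss.}
We may assume that $\Lte(W)\to0$, so Lemma~\ref{lem:local} applies to both $\Wb$ and $\Sh$. Let $u=\|X-\Sh\|_*$ and $v=\|X-\Wb\|_*$. By \eqref{radial}, $u=(1+o(1))\tau$. The triangle inequality then gives $\tau+v\ge(1-o(1))\sigma$. For $\theta=\sqrt2-1$ we have $\theta^2=1-2\theta$, and hence
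\[
\tau+\frac{v^2}{\tau}-2\theta(\tau+v)=\frac{(v-\theta\tau)^2}{\tau}\ge0 .
\]
By \eqref{loss}, $\Lte(W)\ge(1-o(1))\,2\theta\kappa p\sigma=(\theta-o(1))\ell$.

For sharpness, take the minimizer of $\Ltr$ at tilt $\lambda\hat Y$, with $\lambda\in[0,1)$ fixed. Lemma~\ref{lem:head} gives $\tau=(1-\lambda+o(1))\sigma$ and $U-A=o(\sigma)$, so $v=(\lambda+o(1))\sigma$. Its test loss is
\[
\frac\ell2\Big(1-\lambda+\frac{\lambda^2}{1-\lambda}+o(1)\Big),
\]
which equals $(\sqrt2-1+o(1))\ell$ at $\lambda=1-1/\sqrt2$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

By \eqref{c3}, $c_3(A)=0$ exactly when $A$ is a critical point of $j/p^2$. This ratio is a function of $Q=AA^T$, which ranges over the connected cone of positive definite forms on $\mathbf 1^\perp$, and $A\mapsto Q$ is a submersion. The ratio is real analytic in $Q$, because $p>0$ and $j$ are integrals of a Lipschitz function against derivatives of the Gaussian density. Its critical set is therefore null unless it is constant.

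Let $K\ge3$. Place the first three rows in a plane, and let them tend to three distinct collinear points. For $c\ge4$ put $A_c=A_1+v_c$, with the $v_c$ orthonormal and orthogonal to that plane, and then center the matrix. Distances between rows stay bounded below, so $p$ stays bounded. Meanwhile $\omega_{123}=2^{-(K-3)}$ and the area of the first triangle tends to zero, so $j\to\infty$. Thus $j/p^2$ is not constant.

For $K=2$ we have $j=0$. For a regular simplex, $Q$ is a multiple of $\Pi$. The gradient of $j/p^2$ in $Q$ is then invariant under permutations of the classes, so it is also a multiple of $\Pi$. It vanishes by scale invariance.

For $K=3$ we have $\omega_{ab}=1/2$ and $\omega_{123}=1$. So $j/p^2$ is a constant multiple of $\Area^{-1}(\sum_is_i^{-1})^{-2}$. By homogeneity, it is critical exactly when the gradients of $\Area$ and $\sum_is_i^{-1}$ in the side lengths are parallel. Heron's formula shows that $\partial\Area/\partial s_i$ is the circumradius times $\cos\vartheta_i$. By the law of sines, the condition is that $\sin^2\vartheta_i\cos\vartheta_i$ does not depend on $i$. All angles must then be acute. The function $y-y^3$ takes each value at most twice on $(0,1)$, so the angles are $\vartheta,\vartheta,\pi-2\vartheta$. With $y=\cos\vartheta$, the condition becomes $4y(1-2y^2)=1$, that is,
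\[
(2y-1)(4y^2+2y-1)=0 .
\]
Its positive roots are $\cos60^\circ$ and $\cos72^\circ$. \qed

\paragraph{Derivation of \eqref{triangle}.}
Parametrize $D\in A^\perp$ by the angles $\phi_1,\phi_2,\phi_3$ through which it turns the three sides, to first order. The integrals in Lemma~\ref{lem:layer} give
\[
\cN\big((D,0)\big)=\frac1{2\pi}\sum_i|\phi_i|,\qquad \langle D,\cH D\rangle=\frac{1}{2\sqrt{2\pi}}\sum_is_i\phi_i^2 .
\]
Up to an additive constant, $\log(j/p^2)=-\sum_i\log\sin\vartheta_i-2\log\sum_i\csc\vartheta_i$, whose partial derivative in $\vartheta_i$ is $\lambda_i$. Turning side $i$ increases one adjacent angle and decreases the other by the same amount. So $D_*$ has $|\phi_i|=\varsigma\sqrt{2\pi}\,j\,|\lambda_{i+1}-\lambda_{i+2}|/s_i$, and $j=1/(4\pi\Area)$ gives \eqref{triangle}.

\end{document}
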